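# The complexity of finding Voronoi covers with few extra points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Voronoi cover of a planar tessellation is a set of points whose Voronoi diagram refines it. A tessellation with \(n\) regions needs at least \(n\) points. Heath and Kasif showed that one can decide in polynomial time whether \(n\) points suffice, and that finding the minimum is NP-hard. We determine how far the polynomial case extends. We decide whether \(n+k\) points suffice in time \((n+k)^{O(k)}\) times a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor.

The lower bound survives a very large gap. For each fixed \(0<\varepsilon\le 1/2\), it is W[1]-hard, with parameter \(k\), to distinguish tessellations that can be covered with \(n+k\) points from those that need at least \(n+n^{1-\varepsilon}\). We also show that under ETH the Voronoi cover problem cannot be solved in time \(2^{o(n)}\) times a polynomial. The lower bounds hold for tessellations into convex, possibly unbounded, regions with rational coefficients written in binary.

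## 1. Introduction

A nearest neighbor classifier labels each cell of the Voronoi diagram of its stored examples. To teach it a tessellation exactly, with a different label on each region, a teacher must supply examples whose Voronoi diagram contains every edge of the tessellation. Heath and Kasif [9], working in the model of Salzberg et al. [17], call such a set a Voronoi cover.

They proved two results. Finding a smallest Voronoi cover is NP-hard, but one can decide in polynomial time whether one example per region is enough. The second problem is that of recognizing Voronoi diagrams, which was also studied by Ash and Bolker [2], Aurenhammer [3] and Hartvigsen [8].

Later work has concentrated on constructing covers. Bishop [5] showed that \(O(v^{2.5})\) points suffice for a planar straight line graph with \(v\) vertices. Other constructions are due to Banerjee et al. [4] and to Aloupis et al. [1], who ask how close one can get to one point per region. Hardness is also known for two related problems, in which the points are chosen from a given training set [16] or the plane is replaced by a graph [6].

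To our knowledge, the theorem of Heath and Kasif remains the strongest published hardness result for Voronoi covers. In their reduction, the number of points beyond one per region grows with the size of the formula. The reduction therefore says nothing about tessellations that are nearly Voronoi diagrams. It also starts from Planar 3-SAT, so it cannot rule out a running time of \(2^{O(\sqrt n)}\).

We study the question that lies between their two results: given a tessellation with \(n\) regions, do \(n+k\) points suffice? This is a parameterization above a guaranteed value, in the sense of Mahajan and Raman [12]. One might hope to extend the recognition algorithm so that it runs in \(f(k)\) times polynomial time. Failing that, one might hope for time \(n^{O(\sqrt k)}\), which Voronoi diagrams provide for many planar problems [13], or for a fast algorithm that uses \(g(k)\) extra points whenever \(k\) would do.

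We show that ETH excludes all three, even for convex regions. For fixed \(0<\varepsilon\le1/2\), telling \(k\) extra points from \(n^{1-\varepsilon}\) is W[1]-hard, and under ETH it requires an exponent linear in \(k\) (Theorem 4.5). For the exact problem, the ETH bound extends to large \(k\) and excludes time \(2^{o(n)}\) (Theorem 4.6). We also give an algorithm whose exponent is linear in \(k\) (Theorem 5.1).

## 2. Problem definition

A *tessellation* \(T\) divides the plane into \(n\) closed polygonal regions, possibly unbounded, with disjoint connected interiors. Each edge separates two regions and lies on a line with rational coefficients. We merge collinear edges that meet at a vertex of degree two. We write \(|T|\) for the length of the binary encoding, and call \(T\) *convex* if its regions are convex.

A finite set \(P\) of *sites* is a *Voronoi cover* of \(T\) if every Voronoi cell of \(P\) lies in a region of \(T\). The *excess* \(\operatorname{ex}(T)\) is the minimum of \(|P|-n\) over all covers. Given a cover \(P\), we call a region *split* if it contains more than one site. At most \(|P|-n\) regions are split, and an unsplit region is exactly the cell of its site.

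The following facts underlie the recognition algorithms of [2, 9].

**Lemma 2.1.**

(a) *In a Voronoi cover, the sites of two unsplit regions are equidistant from every point common to the regions. If the regions share an edge, their sites are mirror images in its line.*

(b) *Place one site in the interior of each region of a convex tessellation, so that the sites on the two sides of every edge are mirror images in its line. Then the tessellation is the Voronoi diagram of these sites.*

**Proof.** Part (a) holds because unsplit regions are Voronoi cells. For (b), take a site \(p\) and an interior point \(w\) of a region \(R\) such that the segment from \(p\) to \(w\) meets no vertex. Whenever the segment crosses an edge, the site of the region entered is closer to \(w\) than the site of the region left. So the site of \(R\) is at least as close to \(w\) as \(p\) is. Such points \(w\) are dense in \(R\). Hence every region lies in the cell of its site, and therefore equals it. ∎

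## 3. Subset sums and folding programs

An instance of Subset Sum consists of positive integers \(g_1,\dots,g_N\) and a positive target \(t\). The question is whether some subset of the numbers sums to \(t\). We use two known facts.

- Deciding whether exactly \(\kappa\) of the numbers sum to \(t\) is W[1]-hard with parameter \(\kappa\) (Downey and Fellows [7]).
- ETH states that, for some \(\eta>0\), 3-SAT on \(v\) variables cannot be solved in time \(O(2^{\eta v})\). It implies that, for some \(\gamma>0\), Subset Sum on \(\nu\) numbers of \(O(\nu)\) bits cannot be solved in time \(O(2^{\gamma\nu})\). This follows from the Sparsification Lemma [11] and the standard reduction from 3-SAT.

We will also use a standard way of trading the number of choices against their size (compare [14]). Divide \(\nu\) numbers into \(\kappa\) groups, and let \(A_i\) list the subset sums of group \(i\), with repetitions. The instance is solvable if and only if one can choose an entry from each list so that the total is \(t\). We call this *grouping*.

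Our tessellations will simulate a process modeled on the ruler folding problem of Hopcroft, Joseph and Whitesides [10]. A *folding program* is a sequence of \(L\) instructions of the forms \(\mathrm{test}(\alpha,\beta)\) and \(\mathrm{fold}(b)\), where \(\alpha<\beta\) and \(b\) are integers. The first instruction is a test. A *run* is a sequence of reals \(u_0,\dots,u_L\) with the following properties.

- If instruction \(i\) is \(\mathrm{test}(\alpha,\beta)\), then \(u_i=u_{i-1}\) and \(\alpha<u_i<\beta\).
- If instruction \(i\) is \(\mathrm{fold}(b)\), then \(u_i=u_{i-1}\) or \(u_i=2b-u_{i-1}\).

The run *turns* at instruction \(i\) if \(u_i\ne u_{i-1}\).

## 4. Construction

Each instruction becomes a vertical slab of the plane. The value of the run is stored in the horizontal displacement of the sites and is passed along by reflection, as in the connectors of [9]. We carry it on \(D\) disjoint *tracks*, so that a cover with fewer than \(D\) extra sites must leave some track intact.

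The difficulty is to make a legal turn cheap while every other change stays expensive. We do this by bringing all the tracks through a single vertex, the *hub*. The sites around the hub move along tangents to a circle, so a displacement \(z\) puts them at distance \(\sqrt{1+z^2}\) from it. An intact track must preserve this distance. It can therefore change \(z\) only to \(-z\), and we arrange that two extra sites make this change on all tracks at once.

### 4.1. Hinge gadget

Fix an integer \(D\ge1\), and put \(J=2D+2\) and \(r=1/J\le 1/4\). Define

\[
h_m=-1+4rm\quad(0\le m\le D+1),\qquad y_j=-1+(2j-1)r\quad(1\le j\le J).
\]

Thus \(h_{D+1}=1\), \(y_{2m}=h_m-r\) and \(y_{2m+1}=h_m+r\). The lines \(y=h_m+2r\), for \(0\le m\le D\), cut the plane into horizontal *bands*. Band \(m\) is the one containing height \(h_m\).

Let \(\theta_j=2\arctan(y_j/3)\) for \(1\le j\le J\), and let \(\theta_0=-\pi/2\) and \(\theta_{J+1}=\pi/2\). We use the following points, each with a unit *velocity*.

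| Point | Indices | Velocity |
|---|---|---|
| \(p_j=(\cos\theta_j,\sin\theta_j)\) | \(0\le j\le J+1\) | \((-1)^{j+1}(-\sin\theta_j,\cos\theta_j)\) |
| \(q_j=(2,y_j)\) | \(1\le j\le J\) | \((-1)^{j+1}(0,1)\) |
| \(s_m=(2+r,h_m)\) | \(0\le m\le D+1\) | \((1,0)\) |

For a point \(a\) with velocity \(v\), write \(a(z)=a+zv\). We call \(p_0\) and \(p_{J+1}\) the *poles*. They satisfy \(p_0(z)=(-z,-1)\) and \(p_{J+1}(z)=(-z,1)\).

Let \(\mu\) be reflection in the \(y\)-axis. For every point \(a\) in the table, add the point \(a'=\mu(a)\), with motion \(a'(z)=\mu(a(-z))\). For a pole, this gives the same point and the same motion.

The *hinge* is the Voronoi diagram of these \(10D+14\) points at \(z=0\). Its *hub* is the origin. The hinge stays fixed when we move the points.

**Lemma 4.1.** *The pairs of cells that share an edge are*

\[
p_jp_{j+1},\quad p_jq_j,\quad q_jq_{j+1},\quad q_{2m}s_m,\quad q_{2m+1}s_m,\quad s_ms_{m+1},\quad p_0s_0,\quad p_{J+1}s_{D+1},
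\]

*for all indices that exist, together with their images under \(\mu\). Moreover:*

(a) *For every real \(z\), reflection in the edge between the cells of \(a\) and \(\tilde a\) takes \(a(z)\) to \(\tilde a(z)\).*

(b) *If \(|z|<r/2\), then \(a(z)\) is interior to the cell of \(a\).*

(c) *In the half-plane \(x\ge5/2\), the cell of \(s_m\) coincides with band \(m\). The same holds for \(s'_m\) in \(x\le-5/2\).*

(d) *Apart from the hub, the \(y\)-axis lies in the interiors of the two pole cells.*

**Proof.** Let \(o=(-1,0)\). For \(1\le j\le J\), the half-angle formulas give

\[
p_j-o=\frac{6\,(q_j-o)}{|q_j-o|^2}. \tag{1}
\]

So \(p_j\) is rational and lies on the segment \(oq_j\), with \(|op_j|\,|oq_j|=6\).

The convex hull of all the points is the rectangle \([-2-r,2+r]\times[-1,1]\). The segments \(p_jq_j\) lie on distinct rays from \(o\), between the unit circle and the line \(x=2\). Hence the following simple polygons and their images under \(\mu\) tile the rectangle. Each is inscribed in a circle, and so is convex.

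1. The convex hull of the points on the unit circle.
2. The quadrilaterals \(p_jq_jq_{j+1}p_{j+1}\), for \(1\le j<J\). These are cyclic by (1).
3. The triangles \(q_{2m}s_mq_{2m+1}\), for \(1\le m\le D\). The circle has center \((2,h_m)\) and radius \(r\).
4. The trapezoids \(q_{2m+1}s_ms_{m+1}q_{2m+2}\), for \(0\le m\le D\). The circle has center \((2+2r,h_m+2r)\) and radius \(\sqrt5\,r\).
5. The quadrilateral \(p_Jq_Js_{D+1}p_{J+1}\), and its image in the \(x\)-axis. The circle with center \((1+r/2,\,2-r/2)\) and squared radius \(2+r^2/2\) passes through \(q_J\), \(s_{D+1}\) and \(p_{J+1}\). The power of \(o\) with respect to it is 6, so by (1) it also passes through \(p_J\).

By the local Delaunay criterion, this is the Delaunay subdivision provided that, at each interior edge, one face has a vertex strictly outside the circle of the other. By symmetry we check only the right half.

- At \(p_jp_{j+1}\), one circle is the unit circle, and every \(q\) is outside it.
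- At \(q_jq_{j+1}\), one face has type 3 or 4. Its circle lies in \(x>1\), so every \(p\) is outside it.
- At \(p_jq_j\) or \(q_js_m\), the two faces have different sets of \(q\)-vertices. A circle of type 2, 3 or 4 meets the line \(x=2\) at two consecutive points \(q\). The upper circle of type 5 meets it at heights \(1-r\) and 3, and the lower one is symmetric. So every \(q\) that is not a vertex of a face is strictly outside its circle.

The edges of the subdivision are the pairs listed in the lemma.

For (a), the reflection takes \(a\) to \(\tilde a\), so we need only check that it takes one velocity to the other.

- For \(p_jp_{j+1}\), the mirror is a diameter of the unit circle, and the tangent velocities have opposite senses.
- For \(p_jq_j\), the mirror is perpendicular to the direction of angle \(\theta_j/2\). It takes a direction of angle \(\phi\) to one of angle \(\theta_j+\pi-\phi\), and hence takes \(\theta_j+\pi/2\) to \(\pi/2\).
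- For \(q_js_m\), both points move directly away from \((2,h_m)\), which is on the mirror.
- For \(q_jq_{j+1}\), \(p_0s_0\) and \(p_{J+1}s_{D+1}\), the velocities are opposite and normal to the mirror.
- For \(s_ms_{m+1}\), the velocities are equal and parallel to the mirror.

The left half follows by applying \(\mu\) and replacing \(z\) by \(-z\).

For (b), it is enough that every Delaunay edge is longer than \(r\). For \(1\le j<J\), equation (1) gives
\[
|p_jp_{j+1}|=\frac{12r}{|oq_j|\,|oq_{j+1}|}>1.2\,r.
\]
The edges \(p_0p_1\) and \(p_Jp_{J+1}\) have vertical extent greater than \(2/5\). All the others have length at least \(\sqrt2\,r\).

For (c), the neighbors \(s_{m\pm1}\) confine the cell of \(s_m\) to band \(m\). Its other neighbors, where they exist, impose \(x-2\ge y-h_m\), \(x-2\ge h_m-y\) and \(x\ge1+r/2\). Each inequality that is present holds throughout band \(m\) once \(x\ge2+2r\).

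For (d), let \(a=(a_x,a_y)\) be any of our points other than the upper pole. For \(\tau>0\),
\[
|(0,\tau)-a|^2-|(0,\tau)-p_{J+1}|^2=(|a|^2-1)+2\tau(1-a_y)>0 .
\]
The lower pole is symmetric. ∎

We always use a hinge clipped to a vertical slab that contains the strip \(|x|\le3\). By (c), clipping destroys no adjacency. For \(|z|<r/2\), we place sites in it in one of two ways.

- **Straight position.** The cell of each \(a\) receives \(a(z)\). We say that the entry and exit displacements are both \(z\).
- **Bent position, for \(z>0\).** Cut both pole cells along the \(y\)-axis. Each cell or half-cell on the left receives its point \(a(z)\), and each one on the right receives its point \(a(-z)\). The entry displacement is \(z\), and the exit displacement is \(-z\).

In the bent position, the left halves of the pole cells receive \((-z,\pm1)\) and the right halves receive \((z,\pm1)\). These are mirror images in the cut. By Lemma 4.1, in either position every site is interior to its piece, and neighboring sites are mirror images. Bending costs two extra sites.

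For \(1\le m\le D\), *track \(m\)* of the hinge consists of the cells of \(s_m,q_{2m},q_{2m+1},p_{2m}\) and of their four images under \(\mu\). Distinct tracks have no cell in common. The next lemma says that on an intact track an arbitrary cover behaves like one of our two positions.

**Lemma 4.2.** *Suppose that the cells of a clipped hinge are regions of \(T\), and that a cover of \(T\) splits no cell of track \(m\). Then the sites in the cells of \(s'_m\) and \(s_m\) have the form \(s'_m(z)\) and \(s_m(z^*)\), where \(z^*=\pm z\). If \(z^*\ne z\), at least two cells of the hinge are split.*

**Proof.** We first use a vertex of degree three to confine a site to a line, as Ash and Bolker do [2]. The cells of \(s_m,q_{2m},q_{2m+1}\) are pairwise adjacent. Compose the three reflections met in going around them, starting from the cell of \(s_m\). The composition reverses orientation, and by Lemma 4.1(a) it fixes the line \(\{s_m(z):z\in\mathbb R\}\) pointwise. It is therefore the reflection in that line. By Lemma 2.1(a) it also fixes the site in the cell of \(s_m\), so that site is \(s_m(z^*)\) for some \(z^*\).

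Reflecting twice, we find that the cell of \(p_{2m}\) has site \(p_{2m}(z^*)\). In the same way, the cells of \(s'_m\) and \(p'_{2m}\) have sites \(s'_m(z)\) and \(p'_{2m}(z)\) for some \(z\). The cells of \(p_{2m}\) and \(p'_{2m}\) both contain the hub, so Lemma 2.1(a) gives \(1+z^2=1+(z^*)^2\).

The cells around the hub form a cycle, which contains two internally disjoint paths from the cell of \(p'_{2m}\) to that of \(p_{2m}\). If either path has no split cell, reflection along it gives \(z^*=z\). ∎

### 4.2. Test gadget

Fix a folding program \(\Pi\) of length \(L\). Let \(W\) be one more than the largest absolute value of its constants, and put \(\delta=r/(8LW)\). A run starts with \(|u_0|<W\), and each fold adds at most \(2W\) to the absolute value. So, for every run and every constant \(b\) of the program,

\[
\delta|u_i|\le r/4\qquad\text{and}\qquad\delta|u_i-b|\le r/4. \tag{2}
\]

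The gadget of an instruction occupies the slab between two vertical *walls*. A site in a region next to one of these walls *represents* \(u\) if its distance from the wall is \(1+\delta u\). Sites that are mirror images in a wall represent the same value.

The gadget for \(\mathrm{test}(\alpha,\beta)\) consists of four vertical columns, of widths
\[
1+\delta\beta,\qquad \delta(\beta-\alpha),\qquad \delta(\beta-\alpha),\qquad 1+\delta\beta .
\]
The bands cut each column into \(D+2\) regions. Track \(m\) consists of the four regions in band \(m\).

Take a site that represents \(u\) at the left wall, and reflect it successively in the three inner lines. It is interior to the first column exactly when \(u<\beta\). Its first image is then interior to the second column exactly when \(u>\alpha\). The other two columns are symmetric to these, so the last image represents \(u\) at the right wall.

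### 4.3. Fold gadget

A hinge can be bent only when its entry displacement is positive, so the gadget for \(\mathrm{fold}(b)\) uses two translated hinges. From left to right, we place the left wall, the first hub, a vertical dividing line, the second hub and the right wall. Both hubs are on the \(x\)-axis, and the successive horizontal distances are
\[
3+r+\delta b,\qquad 3+r,\qquad 3+r,\qquad 3+r+\delta b .
\]
All four exceed 3. Each hinge is clipped by the dividing line and a wall. Track \(m\) of the gadget is the union of track \(m\) in the two hinges.

Let \(z_1,z_1^*\) and \(z_2,z_2^*\) be the entry and exit displacements of the hinges. The sites represent \(u\) at the left wall, are mirror images in the dividing line, and represent \(u^*\) at the right wall exactly when

\[
z_1=\delta(u-b),\qquad z_2=-z_1^*,\qquad z_2^*=-\delta(u^*-b). \tag{3}
\]

If neither hinge or both hinges change the sign of the displacement, then \(u^*=u\). If exactly one does, then \(u^*=2b-u\). To realize the second outcome, we bend the first hinge when \(u>b\) and the second when \(u<b\). In either case the bent hinge has entry displacement \(\delta|u-b|>0\).

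### 4.4. Assembling the gadgets

Place the gadgets of \(\Pi\) side by side in order, with consecutive gadgets sharing a wall. Cut the two remaining half-planes by the bands, and call the result \(T(\Pi,D)\).

This is a convex tessellation with
\[
4LD\le n\le 54LD
\]
regions. Each region has at most five sides, and each vertex has degree at most \(4D+6\). The coefficients have \(O(\log(LDW))\) bits, and the tessellation can be built in time polynomial in its length.

**Lemma 4.3.**

(a) *If \(\Pi\) has a run with \(f\) turns, then \(\operatorname{ex}(T(\Pi,D))\le2f\).*

(b) *Suppose that a cover splits no region of track \(m\) in some consecutive gadgets. Then the values represented on that track at their walls form a run of the corresponding instructions. Each gadget at which this run turns contains at least two split regions.*

**Proof.** For (a), represent \(u_i\) on both sides of the \(i\)-th wall, at all the heights \(h_m\). Fill the test gadgets by reflection. Fill the fold gadgets as in Section 4.3, bending one hinge for each turn. By (2), all displacements have absolute value below \(r/2\). After the pole cells of the bent hinges are cut, Lemma 2.1(b) applies. We obtain a Voronoi diagram with \(n+2f\) cells that refines \(T(\Pi,D)\).

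For (b), Lemma 2.1(a) shows that the values on the two sides of a shared wall agree. Together with Section 4.2, it shows that the tests are obeyed. Lemma 4.2 and (3) give the claims about folds. ∎

**Lemma 4.4.** *From a Subset Sum instance with \(N\) numbers and an integer \(D\ge1\), one can build a convex tessellation \(T\) with \(D\le n\le54(N+3)D\) regions, in time polynomial in \(D\) and the input length, such that:*

- *if a subset of at most \(\kappa\) numbers sums to \(t\), then \(\operatorname{ex}(T)\le4\kappa\);*
- *if no subset sums to \(t\), then \(\operatorname{ex}(T)\ge D\).*

**Proof.** Put \(b_j=g_1+\dots+g_j\), with \(b_0=0\). Let \(T=T(\Pi,D)\), where \(\Pi\) is
\[
\mathrm{test}(-1,1),\ \ \mathrm{fold}(b_0),\ \dots,\ \mathrm{fold}(b_N),\ \ \mathrm{test}(2t-1,2t+1).
\]

Suppose that an index set \(S\) of size at most \(\kappa\) is a solution. Start at \(u_0=0\). For each maximal interval \(\{i+1,\dots,j\}\) of \(S\), reflect in \(b_i\) and then in \(b_j\). This adds \(2(g_{i+1}+\dots+g_j)\) to the value. The run ends at \(2t\) after at most \(2\kappa\) turns, and Lemma 4.3(a) applies.

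Now suppose that \(\operatorname{ex}(T)<D\). An optimal cover leaves some track unsplit in all the gadgets, so \(\Pi\) has a run. After \(\mathrm{fold}(b_j)\), its value has the form \(\pm u_0+2\sum_{i\in S}g_i\) for some \(S\subseteq\{1,\dots,j\}\). This follows by induction, because reflection in \(b_j\) changes the sign of \(u_0\) and replaces \(S\) by its complement in \(\{1,\dots,j\}\). The two tests now give \(|2\sum_{i\in S}g_i-2t|<2\) for the final set \(S\), so \(S\) is a solution. ∎

**Theorem 4.5.** *Fix \(0<\varepsilon\le1/2\). The following hold for convex tessellations \(T\) with \(n\) regions.*

(a) *Distinguishing \(\operatorname{ex}(T)\le k\) from \(\operatorname{ex}(T)\ge n^{1-\varepsilon}\), where \(k<n^{1-\varepsilon}\), is W[1]-hard with parameter \(k\).*

(b) *Under ETH there is a constant \(c>0\), independent of \(\varepsilon\), such that for every sufficiently large fixed \(k\) these two cases cannot be distinguished in time \(O(|T|^{c\varepsilon k})\).*

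(c) *Under ETH, no polynomial time algorithm distinguishes \(\operatorname{ex}(T)\le\log^2n\) from \(\operatorname{ex}(T)\ge n/\log^2n\) for large \(n\).*

**Proof.** For (a) and (b), we apply Lemma 4.4 with \(D=(54(N+3))^{\lceil1/\varepsilon\rceil}\). Then \(D\le n\le D^{1+\varepsilon}\), so
\[
4N<\sqrt D\le n^{1-\varepsilon}\le D .
\]

(a) Take an instance that asks for exactly \(\kappa\le N\) numbers. Let \(M=1+t+\sum g_i\). Add \(M\) to every number and \(\kappa M\) to the target. The solutions of the new instance are exactly the solutions of size \(\kappa\) of the old one. Lemma 4.4 is now a parameterized reduction with \(k=4\kappa\).

(b) Take an instance with \(\nu\) numbers of \(O(\nu)\) bits. Apply grouping with \(\kappa=\lfloor k/4\rfloor\) nearly equal groups. For fixed \(k\), the lists have \(N=O(2^{\nu/\kappa})\) entries in total. Let \(M\) be \(1+t\) plus the sum of all the entries. Add \(M(N+1)^i\) to each entry of \(A_i\), and add \(M\sum_{i=1}^{\kappa}(N+1)^i\) to the target. A subset of the new numbers reaches the new target exactly when it takes one entry from each list and the original entries sum to \(t\).

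Lemma 4.4 therefore gives excess at most \(k\) if the instance is solvable, and at least \(n^{1-\varepsilon}\) otherwise. We have \(n=O(N^{2/\varepsilon})\) and \(|T|=O(n\nu)=O(2^{3\nu/(\varepsilon\kappa)})\). Since \(k\le7\kappa\),
\[
|T|^{c\varepsilon k}=O(2^{21c\nu}).
\]
For large \(k\), this also bounds the time needed to build \(T\). An algorithm with \(c=\gamma/21\) would thus contradict ETH.

(c) Apply Lemma 4.4 directly to an instance with \(\nu\) numbers of \(O(\nu)\) bits, taking \(D=2^{\lceil\nu^{2/3}\rceil}\). For large \(\nu\) we have \(\log^2n\ge54(\nu+3)\). A solvable instance gives excess at most \(4\nu\le\log^2n\). An unsolvable one gives excess at least \(D\ge n/\log^2n\). Since \(|T|=2^{o(\nu)}\), the claim follows. ∎

The gap required many tracks. For the exact problem three tracks are enough, because we can force the run to turn so often that no extra sites remain for anything else.

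**Theorem 4.6.** *Assume ETH. Consider deciding whether \(\operatorname{ex}(T)\le k\) for convex tessellations with \(n\) regions, at most five sides per region, and vertex degrees at most 18.*

(a) *There is no algorithm with running time \(2^{o(n)}|T|^{O(1)}\), even when \(k\le n\).*

(b) *For each fixed \(0<\lambda<1\), there is no algorithm with running time \(n^{o(k)}|T|^{O(1)}\), even when \(k=n^{\lambda+o(1)}\).*

(c) *There is a constant \(c>0\) such that, for every sufficiently large fixed even \(k\), there is no algorithm with running time \(O(|T|^{ck})\).*

**Proof.** Let \(A_1,\dots,A_\kappa\) be obtained by grouping an instance with \(\nu\) numbers of \(O(\nu)\) bits. Define open intervals
\[
I_0=(0,2),\qquad I_i=(-1)^i\,(0,2t+2)\quad(0<i<\kappa),\qquad I_\kappa=(-1)^\kappa\,(2t,2t+2).
\]
The program \(\Pi\) has \(\kappa\) blocks. Block \(i\) consists of a test for \(I_{i-1}\), the instructions \(\mathrm{fold}((-1)^ig)\) for all \(g\in A_i\), and a test for \(I_i\). Let \(T=T(\Pi,3)\) and \(k=2\kappa\). We claim that \(\operatorname{ex}(T)\le k\) if and only if the instance is solvable.

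Suppose that entries \(e_i\in A_i\) sum to \(t\). Start at \(u_0=1\), and in block \(i\) turn only at the fold for \(e_i\). The value after that block is
\[
(-1)^i\bigl(u_0+2(e_1+\dots+e_i)\bigr), \tag{4}
\]
which lies in \(I_i\). Lemma 4.3(a) gives \(\operatorname{ex}(T)\le2\kappa\).

Conversely, take a cover with at most \(2\kappa\) extra sites. If a block has at most two split regions, one of its three tracks is unsplit and carries a run of the block. This run turns, because \(I_{i-1}\) and \(I_i\) are disjoint. By Lemma 4.3(b), every block therefore has at least two split regions. The total is at most \(2\kappa\), so every block has exactly two. Hence the run of each block turns exactly once, say at the fold for \(e_i\), and both split regions lie in that fold gadget.

It follows that no test gadget contains a split region. The sites in one column of a test gadget are then mirror images in horizontal lines, so they have the same \(x\)-coordinate. Thus the runs of consecutive blocks agree at their common wall, even if they use different tracks. The final value is given by (4) with \(i=\kappa\). Since it lies in \(I_\kappa\) and \(u_0\in(0,2)\), we get \(\sum e_i=t\). This proves the claim.

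It remains to choose the groups.

- For (a), use groups of size one. Then \(k\le n=O(\nu)\) and \(|T|=\nu^{O(1)}\).
- For (b), use groups of size \(\lceil(1/\lambda-1)\log_2\nu\rceil\), the last possibly smaller. Then \(k=\Theta(\nu/\log\nu)\) and \(n=\nu^{1/\lambda+o(1)}\). So \(k=n^{\lambda+o(1)}\), \(k\log n=O(\nu)\) and \(|T|=\nu^{O(1)}\).
- For (c), use \(k/2\) nearly equal groups. Then \(|T|=O(2^{3\nu/k})\), and we take \(c=\gamma/3\).

In each case the supposed algorithm would solve Subset Sum in time \(O(2^{\gamma\nu})\). ∎

## 5. Recognizing tessellations of small excess

We now give an algorithm that matches these bounds. It applies to all tessellations, convex or not. The recognition algorithm of Heath and Kasif expresses every site as a function of one unknown site, by reflecting along a spanning tree. We use the same idea with at most \(2k\) unknown sites.

Let \(k\ge1\). In a cover, each edge of \(T\) contains a whole Voronoi edge. We may therefore reject if \(T\) has more than \(3(n+k)\) edges.

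Guess a nonempty set of at most \(k\) *free* regions, and a number \(k_R\ge1\) of sites for each, with \(\sum(k_R-1)\le k\). There are \((n+1)^{O(k)}\) guesses. The intended guess is the set of split regions, or any one region if none is split. The sites \(f_1,\dots,f_K\) of the free regions are our unknowns, and \(K\le2k\).

Consider the graph in which two regions are adjacent if they share an edge. It is connected. Delete the free regions. For each remaining component \(C\), choose

- an edge \(e_C\) between a region \(R_C\) of \(C\) and a free region,
- a rational point \(w_C\) in the relative interior of \(e_C\), and
- a spanning tree of \(C\) rooted at \(R_C\).

For a region \(R\) of \(C\), let \(\varphi_R\) be the reflection in \(e_C\), followed by the reflections along the tree path to \(R\). This is a composition of at most \(n\) rational reflections, so its coefficients have \(|T|^{O(1)}\) bits.

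Suppose that a cover exists and that the guess is the intended one. Then \(R_C\) is a single Voronoi cell. Voronoi cells meet edge to edge, so \(e_C\) lies on the edge between this cell and the cell of one unknown \(f_i\). Every other unknown is strictly farther from \(w_C\) than \(f_i\) is. By Lemma 2.1(a), the site of each region \(R\) of \(C\) is \(\varphi_R(f_i)\).

Accordingly, call \(\varphi_R(f_1),\dots,\varphi_R(f_K)\) the *candidates* of \(R\). Call \(\varphi_R(f_i)\) *active* if \(f_i\) is strictly closer to \(w_C\) than every other unknown. The candidates of a free region are its own unknowns, and they are always active. At most \(n+k\) candidates are active at a time. We ask whether there exist \(f_1,\dots,f_K\) such that:

1. every active candidate is interior to its region;
2. for every point \(w\) and every region \(R\) containing \(w\), some active candidate of \(R\) is nearest to \(w\) among all active candidates.

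A cover with at most \(n+k\) sites satisfies these conditions for the intended guess. Conversely, suppose that they hold, and let \(P\) be the set of active candidates. By condition 1, each site \(p\in P\) belongs to just one region. An interior point of the cell of \(p\) has \(p\) as its only nearest site, so by condition 2 it lies in no other region. Thus \(P\) is a cover.

The question is a sentence over the reals with \(2K\) existential variables followed by two universal variables. Membership in a region or its interior is determined by the signs of the \(O(n+k)\) linear functions that define the edges. The other atomic conditions compare squared distances. So the sentence involves \((n+k)^{O(1)}\) polynomials of degree at most two, with coefficients of \(|T|^{O(1)}\) bits, and its Boolean part can be evaluated in polynomial time.

Renegar [15] showed that a sentence with two quantifier blocks of sizes \(n_1,n_2\), involving \(s\ge2\) polynomials of degree at most \(d\) with \(\tau\)-bit integer coefficients, can be decided with \(\tau^{O(1)}(sd)^{O(n_1n_2)}\) bit operations and evaluations of its Boolean part. Here \(n_1\le4k\) and \(n_2=2\). Clearing denominators and trying every guess proves the following.

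**Theorem 5.1.** *Given a planar tessellation \(T\) with \(n\) regions and an integer \(k\ge1\), one can decide whether \(T\) has a Voronoi cover with at most \(n+k\) sites in time \((n+k)^{O(k)}|T|^{O(1)}\).*

## 6. Conclusion

Polynomial time recognition of Voronoi diagrams extends to any fixed number \(k\) of extra sites. Under ETH, the degree of the polynomial must grow linearly with \(k\). This remains so for a teacher who is promised that \(k\) extra examples suffice and is allowed to use almost \(n^{1-\varepsilon}\) of them.

Our hard instances use long coefficients, many unbounded regions, and vertices of degree greater than three. We do not know whether the problem is fixed-parameter tractable in \(k\) when the coefficients are polynomially bounded integers, when all edges are bounded, or when every vertex has degree three.
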